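# A short proof of the Bachem–Grötschel characterization of adjacent faces

Claude

*Autonomous unpublished manuscript*

Bachem and Grötschel showed that two different faces of a polyhedron which have equal dimension and a common point are adjacent if and only if they are join-meet unique. We give a self-contained proof by the pigeonhole principle. If the two faces are not adjacent, then three disjoint pairs of faces have the same join and meet as they do, and two faces cannot occur in all three pairs. The construction needs only the fact that a nonempty face is an intersection of facets. For polytopes the same proof covers disjoint faces. We also give direct proofs of the formulas of Bachem and Grötschel for the equality set and the extreme set of a nonempty face, and of their result that for rational data adjacency can be decided in polynomial time.

*Key words:* Polyhedra, Adjacency, Face Lattice, Equality Set, Extreme Set.

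## 1. Introduction

Two vertices of a polytope are adjacent when they span an edge, and two facets are adjacent when they meet in a face of codimension two. Bachem and Grötschel [2] extended this relation to arbitrary faces of a polyhedron. Their main characterization [2, Theorem 2.10] concerns two different faces of equal dimension with nonempty intersection. Such faces are adjacent exactly when no two further faces have the same join and the same meet (cf. Definition 2.4).

The proof in [2] rests on two results taken from Stoer and Witzgall [13]: a nonempty subfacet lies in exactly two facets, and nonempty faces have relative complements of prescribed dimension. It chooses a complement, repairs the choice by a second construction if it coincides with one of the given faces, and then requires an analogous argument for the dual case. Disjoint faces of polytopes are reached through a lattice isomorphism with a cone.

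We know of no later proof in print. The shortest derivation we can assemble from the literature uses the theorem that an interval above a nonempty face is the face lattice of a pointed cone (cf. [5, Section 2], and [1] or [14, Theorem 2.7] for polytopes), and then argues with the extreme rays and facets of that cone. This moves the work into the interval theorem and the theory of extreme rays.

The proof below uses neither the relative complement theorem nor the interval theorem. It involves no quotients, vertex figures, polarity or generators, and one construction treats all nonadjacent pairs. Everything it needs beyond linear algebra is proved in Section 2 and the short appendix.

Several ingredients have precedents. Lemmas 2.1 and 2.2 are classical, and the proof of Lemma 2.1 is the usual one (cf. [11, Section 8.4]). Nonincident vertices and facets are chosen along a chain of faces in the well-known rank bound for slack matrices [6, Lemma 3.1], and matchings of such pairs are studied in [7]. Finding an atom by a minimal choice is a standard lattice argument (cf. [3, 10]). Our contribution is to carry out these two choices directly in the given polyhedron and to replace the case analysis of [2] by counting.

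Section 2 contains the proof of the main theorem. Sections 3 and 4 are independent of it and treat the description dependent results. In Section 3 we obtain [2, Theorems 3.1 and 3.7] for nonempty faces, without the polar cones and lattice anti-isomorphisms used there. In Section 4 one polynomial algorithm, which computes no ranks or lineality spaces, replaces the algorithms 4.4 and 4.5 of [2]. We first fix the notation.

A *polyhedron* is a set
$$P=P(A,b)=\{x\in\mathbb R^n\mid s_i(x)\ge 0\text{ for all } i\in M\},\qquad s_i(x):=b_i-A_{i.}x,$$
where $M$ is finite. We assume $P\neq\emptyset$. A *polytope* is a bounded polyhedron. If an affine function $f$ is nonnegative on $P$, then $\{x\in P\mid f(x)=0\}$ is the *face defined by* $f$. For $Q\subseteq P$ and $I\subseteq M$ put
$$\operatorname{eq}(Q):=\{i\in M\mid s_i=0\text{ on }Q\},\qquad \operatorname{fa}(I):=\{x\in P\mid s_i(x)=0\text{ for all }i\in I\}.$$
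We call $\operatorname{eq}(Q)$ the *equality set* of $Q$.

The faces of $P$ form a finite lattice. The *meet* $F\wedge G$ is $F\cap G$, and the *join* $F\vee G$ is the smallest face containing both. The faces of a face $H$ are the faces of $P$ contained in $H$, and $F\subsetneq G$ implies $\dim F<\dim G$, where $\dim\emptyset=-1$ (see the appendix). In [2] the empty face is left out of the lattice when all nonempty faces have a common point. This affects none of the notions below.

A *facet* of $H$ is a face of $H$ of dimension $\dim H-1$. In particular, $\emptyset$ counts as the facet of a point. A face $G$ *covers* $F$ if $F\subsetneq G$ and no face lies strictly between them. Two faces are *noncomparable* if neither contains the other. They are *adjacent* if they can be numbered $F_1,F_2$ so that $\dim F_1\le\dim F_2$ and
$$F_1\vee F_2\text{ covers }F_2,\qquad F_1\text{ covers }F_1\wedge F_2. \tag{1.1}$$

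## 2. Recognizing adjacency in the face lattice

We begin with the two classical facts.

**Lemma 2.1.** *Let $F\subsetneq H$ be faces of $P$, where $F\ne\emptyset$ or $P$ is a polytope. Then $F$ is the intersection of one or more facets of $H$.*

**Proof.** Work in the affine hull of $H$, and describe $H$ there by as few affine inequalities $h_i\ge0$ as possible. No $h_i$ vanishes on all of $H$, so by averaging we find $z\in H$ with $h_i(z)>0$ for all $i$.

For each $i$ there is a point $y$ which violates only the $i$-th inequality. The segment from $z$ to $y$ crosses the hyperplane $h_i=0$ in a point where all other inequalities are strict. They remain strict nearby, so $H_i:=\{x\in H\mid h_i(x)=0\}$ is a facet of $H$. If $F\neq\emptyset$, then $F$ is an intersection of some of the $H_i$ by Proposition A.1(c).

Now let $F=\emptyset$ and let $P$ be a polytope. If $H$ is a point, then $F$ is its facet. Otherwise no $x\in H$ lies in all $H_i$, since the ray from such an $x$ through another point of $H$ would stay in $H$. ∎

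Under the assumptions of Lemma 2.1 we therefore have
$$H\text{ covers }F\iff \dim H=\dim F+1. \tag{2.1}$$

**Lemma 2.2.** *If $L\subseteq H$ are faces with $\dim H-\dim L=2$, then at most two faces lie strictly between them.*

**Proof.** Suppose there are three, $D_1,D_2,D_3$, defined by $f_1,f_2,f_3$. For reasons of dimension any two of them meet in $L$. The affine functions on the affine hull of $H$ which vanish on $L$ form a space of dimension two. Hence $\lambda_1f_1+\lambda_2f_2+\lambda_3f_3=0$ on $H$ for some $\lambda\ne0$.

At a point of $D_k\setminus L$ the function $f_k$ vanishes and the other two are positive. So the signs $\sigma_i\in\{-1,0,1\}$ of the $\lambda_i$ satisfy $\sigma_1=-\sigma_2=\sigma_3=-\sigma_1$. This gives $\lambda=0$, a contradiction. ∎

The following construction is the main step.

**Proposition 2.3.** *Let $L\subseteq H$ be faces of $P$ with $\dim H-\dim L\ge3$, where $L\neq\emptyset$ or $P$ is a polytope. Then there are six different faces $C_1,C_2,C_3,G_1,G_2,G_3$ strictly between $L$ and $H$ such that*
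$$C_i\wedge G_i=L,\qquad C_i\vee G_i=H\qquad(i=1,2,3).$$

**Proof.** Applying Lemma 2.1 twice we obtain a chain of faces
$$L=X_0\subsetneq X_1\subsetneq X_2\subsetneq X_3=H.$$
By the same lemma, some facet $G_i$ of $H$ contains $X_{i-1}$ but not $X_i$. Let $C_i$ be a minimal face with
$$L\subseteq C_i\subseteq X_i,\qquad C_i\not\subseteq G_i.$$
It exists because $X_i$ has these properties. Since $G_i$ is a facet of $H$, we have $C_i\vee G_i=H$.

If $D$ is a facet of $C_i$ containing $L$, then minimality gives $D\subseteq C_i\cap G_i\subsetneq C_i$, and hence $D=C_i\cap G_i$. By Lemma 2.1, $L$ is the intersection of one or more such facets. Thus $L=C_i\wedge G_i$, and $L$ is a facet of $C_i$.

For $i<j$ we have $C_i\subseteq X_{j-1}\subseteq G_j$. As $C_j\not\subseteq G_j$ and $C_i\not\subseteq G_i$, it follows that $C_i\ne C_j$ and $G_i\ne G_j$. Finally, $\dim C_i=\dim L+1<\dim H-1=\dim G_j$ for all $i,j$. ∎

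**Definition 2.4** ([2]). Two faces $F_1,F_2$ are *join-meet ambiguous* if some faces $F_3,F_4\notin\{F_1,F_2,F_1\vee F_2,F_1\wedge F_2\}$ satisfy $F_3\vee F_4=F_1\vee F_2$ and $F_3\wedge F_4=F_1\wedge F_2$. If there are no such faces, then $F_1,F_2$ are *join-meet unique*.

We can now prove Theorem 2.10 and Corollary 2.13 of [2] together.

**Theorem 2.5.** *Let $F_1,F_2$ be different faces of equal dimension of a polyhedron $P$, where $F_1\wedge F_2\ne\emptyset$ or $P$ is a polytope. Then $F_1$ and $F_2$ are adjacent if and only if they are join-meet unique.*

**Proof.** Put $L:=F_1\wedge F_2$, $H:=F_1\vee F_2$ and $r:=\dim H-\dim L$. The faces $F_1,F_2$ are noncomparable, so both lie strictly between $L$ and $H$, and $r\ge2$. By (2.1) they are adjacent if and only if $r=2$.

If $r=2$, then by Lemma 2.2 no further face lies strictly between $L$ and $H$. So $F_1,F_2$ are join-meet unique.

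If $r\ge3$, then one of the three disjoint pairs $\{C_i,G_i\}$ of Proposition 2.3 contains neither $F_1$ nor $F_2$. So $F_1,F_2$ are join-meet ambiguous. ∎

The last two paragraphs do not use equality of dimensions. They show that any two noncomparable faces which intersect, or which belong to a polytope, are join-meet unique if and only if $r=2$.

**Example 2.6.** As observed in [2], the assumptions on the meet and on the dimensions cannot be dropped from Theorem 2.5. The two unbounded edges of $[0,1]\times[0,\infty)$ are join-meet unique but not adjacent. A vertex of a triangle and the opposite edge are adjacent but join-meet ambiguous.

## 3. Determining equality sets and extreme sets

One formula serves for both descriptions of a polyhedron. For a finite family of vectors $(u_j)_{j\in N}$ and $I\subseteq N$ put
$$\operatorname{cl}(I):=\bigl\{j\in N\mid u_j\in\operatorname{lin}\{u_i\mid i\in I\}-\operatorname{cone}\{u_k\mid k\in N\}\bigr\}. \tag{3.1}$$
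Nothing changes if the conical hull is taken over $N\setminus I$ only.

First let $N=M$ and $u_i=(A_{i.},b_i)$, or equivalently $u_i=s_i$. The following is [2, Theorem 3.1]. Its core is Stiemke's theorem [12], which we prove along the way by the known device of minimizing a sum of exponentials (cf. [4, Section 2.2]).

**Theorem 3.1.** *If $I\subseteq M$ and $F=\operatorname{fa}(I)$ is nonempty, then $\operatorname{eq}(F)=\operatorname{cl}(I)$.*

**Proof.** If $j\in\operatorname{cl}(I)$, then $s_j\le0$ on $F$, so $j\in\operatorname{eq}(F)$.

Conversely, put $J:=\operatorname{eq}(F)$ and $Z:=\{x\in\mathbb R^n\mid s_i(x)=0\text{ for } i\in I\}$. By Proposition A.1(a) there is $z\in F$ with $s_k(z)>0$ for all $k\notin J$. The image $W$ of $Z$ under $x\mapsto(s_j(x))_{j\in J}$ is a linear space, since $z$ is mapped to $0$.

Suppose $x\in Z$ has image $w\ge0$. For small $\varepsilon>0$ the point $z+\varepsilon(x-z)$ lies in $F$ and has image $\varepsilon w$, so $w=0$. Thus every unit vector of $W$ has a negative component. By compactness there is $\delta>0$ such that every unit vector of $W$ has a component at most $-\delta$.

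It follows that $\sum_{j\in J}e^{-w_j}\ge e^{\delta\|w\|}$ for $0\neq w\in W$, so this sum attains its minimum over $W$ at some $w^*$. The gradient there is orthogonal to $W$. With $\mu_j:=e^{-w_j^*}>0$ this means that $\sum_{j\in J}\mu_js_j$ vanishes on $Z$. This function is therefore a linear combination of the $s_i$, $i\in I$. Solving for $s_j$ gives $j\in\operatorname{cl}(I)$ for every $j\in J$. ∎

Now let $P=\operatorname{conv}(V)+\operatorname{cone}(E)$ with finite sets $V\ne\emptyset$ and $E$. By Weyl's theorem every such set is a polyhedron [11, Section 7.2]. Let $N$ be the disjoint union of $V$ and $E$, and put $u_v:=(v,1)$ for $v\in V$ and $u_e:=(e,0)$ for $e\in E$. A *representation* of $x\in P$ is an equation $(x,1)=\sum_{g\in N}\lambda_gu_g$ with $\lambda\ge0$.

The *extreme set* $\operatorname{ex}(Q)$ of $Q\subseteq P$ consists of all $g\in N$ which have a positive coefficient in some representation of some point of $Q$. For $U\subseteq N$ put
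$$\operatorname{gen}(U):=\operatorname{conv}(U\cap V)+\operatorname{cone}(U\cap E),\qquad \operatorname{sp}(U):=\operatorname{gen}(\operatorname{ex}(\operatorname{gen}(U))).$$
Both sets are empty if $U\cap V=\emptyset$.

**Lemma 3.2.** *Let $F$ be the face defined by $c_0-cx$, and let $U$ consist of the $v\in V$ with $cv=c_0$ and the $e\in E$ with $ce=0$. Then $F=\operatorname{gen}(U)=\operatorname{gen}(\operatorname{ex}(F))$.*

**Proof.** Since $cx\le c_0$ on $P$, the linear function $(x,t)\mapsto c_0t-cx$ is nonnegative on every $u_g$. It vanishes on $u_g$ exactly for $g\in U$. Hence, given any representation of $x$, we have $x\in F$ if and only if all its positive coefficients belong to $U$. This gives $F=\operatorname{gen}(U)$ and $\operatorname{ex}(F)\subseteq U$. Consequently $F\subseteq\operatorname{gen}(\operatorname{ex}(F))\subseteq\operatorname{gen}(U)=F$. ∎

**Theorem 3.3.** *If $U\subseteq N$ and $U\cap V\ne\emptyset$, then $\operatorname{sp}(U)$ is the smallest face containing $\operatorname{gen}(U)$, and $\operatorname{ex}(\operatorname{sp}(U))=\operatorname{cl}(U)$.*

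**Proof.** Let $F$ be the smallest face containing $Q:=\operatorname{gen}(U)$. By Proposition A.1, every point of $F$ occurs with positive weight in a convex combination of points of $P$ which lies in $Q$. Hence $\operatorname{ex}(F)=\operatorname{ex}(Q)$, and $F=\operatorname{sp}(U)$ by Lemma 3.2.

By definition, $g\in\operatorname{ex}(Q)$ if and only if there is an equation
$$\sum_{h\in N}\lambda_hu_h=\sum_{h\in U}\alpha_hu_h,\qquad\lambda\ge0,\quad\lambda_g>0,$$
in which moreover $\alpha\ge0$ and both sides have last component $1$. These two extra conditions can always be achieved. Add a large multiple of $\sum_{h\in U}u_h$ to both sides, and divide by the last component, which is then positive because $U\cap V\neq\emptyset$. Without the extra conditions, such an equation exists exactly when $g\in\operatorname{cl}(U)$. ∎

Put $S:=U\cap V$ and $T:=U\cap E$. Since $S\subseteq V$, the coefficients of $S$ in the linear part of (3.1) may be taken nonnegative. Comparing last components, we find that $v\in V$, respectively $e\in E$, belongs to $\operatorname{ex}(\operatorname{sp}(U))$ if and only if for some $\delta\ge0$
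$$v\in(1+\delta)\operatorname{conv}(S)-\delta\operatorname{conv}(V)+\operatorname{lin}(T)-\operatorname{cone}(E\setminus T),$$
respectively
$$e\in\delta\operatorname{conv}(S)-\delta\operatorname{conv}(V)+\operatorname{lin}(T)-\operatorname{cone}(E\setminus T).$$
This is the form given in [2, Theorem 3.7].

## 4. Testing adjacency in polynomial time

For nonempty faces $F_1,F_2$ we have
$$F_1\wedge F_2=\operatorname{fa}(\operatorname{eq}(F_1)\cup\operatorname{eq}(F_2))=\operatorname{sp}(\operatorname{ex}(F_1)\cap\operatorname{ex}(F_2)), \tag{4.1}$$
$$F_1\vee F_2=\operatorname{fa}(\operatorname{eq}(F_1)\cap\operatorname{eq}(F_2))=\operatorname{sp}(\operatorname{ex}(F_1)\cup\operatorname{ex}(F_2)). \tag{4.2}$$
The equations involving $\operatorname{fa}$ follow from Proposition A.1(c), applied to $F_1$, $F_2$ and $\operatorname{conv}(F_1\cup F_2)$. For the others, note that $\operatorname{ex}$ and $\operatorname{gen}$ preserve inclusion. Lemma 3.2 therefore gives $F_1\cap F_2=\operatorname{gen}(\operatorname{ex}(F_1)\cap\operatorname{ex}(F_2))$. It also shows that a face contains $F_1\cup F_2$ if and only if it contains $\operatorname{gen}(\operatorname{ex}(F_1)\cup\operatorname{ex}(F_2))$. Now apply Theorem 3.3.

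Together with Theorems 3.1 and 3.3, these equations give the equality set of a nonempty meet and the extreme set of a join, as in [2, Theorem 4.3]. The next two lemmas make the calculation of dimensions unnecessary.

**Lemma 4.1.** *Two faces are adjacent if and only if they are noncomparable and satisfy (1.1) for one of their two numberings.*

**Proof.** Assume (1.1), so that $F_1\not\subseteq F_2$. If $\dim F_1\le\dim F_2$, then also $F_2\not\subseteq F_1$. Conversely, if the faces are noncomparable, then $F_2\ne\emptyset$, and (2.1) gives $\dim F_1<\dim(F_1\vee F_2)=\dim F_2+1$. ∎

Covers can be tested by adding one inequality or one generator at a time, as Kaibel and Pfetsch [8] do for polytopes.

**Lemma 4.2.** *For faces $F\subsetneq G$ the following are equivalent.*

(a) *$G$ covers $F$.*

(b) *No face $\operatorname{fa}(\operatorname{eq}(G)\cup\{i\})$, $i\in M$, lies strictly between $F$ and $G$.*

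(c) *No face $\operatorname{sp}(\operatorname{ex}(F)\cup\{g\})$, with $g\in V$ or $g\in E$, lies strictly between $F$ and $G$.*

**Proof.** Clearly (a) implies (b) and (c). Suppose $F\subsetneq X\subsetneq G$ for some face $X$. There is $i\in\operatorname{eq}(X)\setminus\operatorname{eq}(G)$, and then $X\subseteq\operatorname{fa}(\operatorname{eq}(G)\cup\{i\})\subsetneq G$. So (b) fails.

By Lemma 3.2 there is $g\in\operatorname{ex}(X)\setminus\operatorname{ex}(F)$, and if $F=\emptyset$ we choose $g\in V$. By Theorem 3.3 the face $Y:=\operatorname{sp}(\operatorname{ex}(F)\cup\{g\})$ satisfies $F\subseteq Y\subseteq X$ and $g\in\operatorname{ex}(Y)$. Hence $Y\ne F$, and (c) fails. ∎

As in [2], we use Khachiyan's theorem [9]: the solvability of a rational system of linear inequalities can be decided in time polynomial in its binary encoding length.

**Theorem 4.3.** *Adjacency of two faces $F_1,F_2$ of $P$ can be decided in polynomial time from rational input of either of the following kinds.*

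(a) *$P=P(A,b)$, and each face is given by a valid inequality.*

(b) *$P=\operatorname{conv}(V)+\operatorname{cone}(E)$, and each face is given by a valid inequality or in the form $\operatorname{sp}(U)$.*

**Proof.** In case (a) append the two inequalities to $Ax\le b$, so that both faces have the form $\operatorname{fa}(I)$. In case (b) Lemma 3.2 brings both faces into the form $\operatorname{sp}(U)$.

For a face in such a form we can decide whether it is empty, by one linear system in case (a) and by inspecting $U\cap V$ in case (b). If it is nonempty, Theorem 3.1 or 3.3 yields its equality set or extreme set, since each condition in (3.1) is the solvability of a linear system of polynomial size. These sets decide inclusion: for nonempty faces, $F\subseteq G$ is equivalent to $\operatorname{eq}(G)\subseteq\operatorname{eq}(F)$ and to $\operatorname{ex}(F)\subseteq\operatorname{ex}(G)$. Now proceed as follows.

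(4.3.1) If one of $F_1,F_2$ contains the other, they are not adjacent. Stop.

(4.3.2) Determine $F_1\wedge F_2$ and $F_1\vee F_2$ by (4.1) and (4.2).

(4.3.3) Test (1.1) for both numberings by Lemma 4.2(b), respectively (c). The faces are adjacent if and only if one numbering passes.

The answer is correct by Lemma 4.1. The number of linear systems examined is at most quadratic in the number of inequalities or generators. ∎

The algorithms of [2] need only linearly many linear systems, so the gain here is in the proof and not in the running time.

## Appendix A

For completeness we prove the standard facts about faces used above. Here $P$ may be given by finitely many affine inequalities $s_i\ge0$ inside any affine subspace of $\mathbb R^n$.

**Proposition A.1.** *Let $Q\subseteq P$ be nonempty and convex, and put $F:=\operatorname{fa}(\operatorname{eq}(Q))$.*

(a) *There is $z\in Q$ with $s_i(z)>0$ for all $i\notin\operatorname{eq}(Q)$.*

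(b) *For every $y\in F$, this $z$ is a convex combination, with positive weights, of $y$ and a point of $P$.*

(c) *$F$ is the smallest face containing $Q$. In particular, $F=Q$ if $Q$ is a face.*

**Proof.** (a) For each $i\notin\operatorname{eq}(Q)$ choose a point of $Q$ with $s_i>0$, and take the average. If there is no such $i$, take any point of $Q$.

(b) The point $z+\varepsilon(z-y)$ lies in $P$ for small $\varepsilon>0$.

(c) The function $\sum_{i\in\operatorname{eq}(Q)}s_i$ defines $F$, so $F$ is a face containing $Q$. By (b), an affine function which is nonnegative on $P$ and vanishes at $z$ vanishes on $F$. ∎

Thus the nonempty faces are the nonempty sets $\operatorname{fa}(I)$. Hence there are finitely many faces, and intersections of faces are faces. Applying the proposition to $H=\operatorname{fa}(I)$ inside the subspace $\{x\mid s_i(x)=0\text{ for }i\in I\}$ shows that the faces of $H$ are the faces of $P$ contained in $H$. Finally, if $F\subsetneq G$ are faces, then a function defining $F$ vanishes on the affine hull of $F$ but not on all of $G$, so $\dim F<\dim G$.

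## References

[1] X. Allamigeon, R.D. Katz and P.-Y. Strub, "Formalizing the face lattice of polyhedra", arXiv:2104.15021.

[2] A. Bachem and M. Grötschel, "Characterizations of adjacency of faces of polyhedra", *Mathematical Programming Study* 14 (1981) 1–22.

[3] A. Björner, "On complements in lattices of finite length", *Discrete Mathematics* 36 (1981) 325–326.

[4] J.M. Borwein and A.S. Lewis, *Convex analysis and nonlinear optimization* (Springer, New York, 2000).

[5] D. Bremner, M. Dutour Sikirić and A. Schürmann, "Polyhedral representation conversion up to symmetries", arXiv:math/0702239.

[6] J. Gouveia, A. Macchia, R.R. Thomas and A. Wiebe, "The slack realization space of a polytope", arXiv:1708.04739.

[7] T. Jahn and M. Winter, "Vertex-facet assignments for polytopes", arXiv:1812.08640.

[8] V. Kaibel and M.E. Pfetsch, "Computing the face lattice of a polytope from its vertex-facet incidences", arXiv:math/0106043.

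[9] L.G. Khachiyan, "A polynomial algorithm in linear programming", *Doklady Akademii Nauk SSSR* 244 (1979) 1093–1096. [In Russian.]

[10] J. Kliem and C. Stump, "A new face iterator for polyhedra and more general finite locally branched lattices", arXiv:1905.01945.

[11] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[12] E. Stiemke, "Über positive Lösungen homogener linearer Gleichungen", *Mathematische Annalen* 76 (1915) 340–342.

[13] J. Stoer and C. Witzgall, *Convexity and optimization in finite dimensions I* (Springer, Berlin, 1970).

[14] G.M. Ziegler, *Lectures on polytopes* (Springer, New York, 1995).
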